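# How much the third parameter of the MAOR method can gain

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a two-cyclic system whose Jacobi eigenvalues are real and lie in $(-1,1)$, Song (1997) proved that the optimum MAOR method is no faster than the optimum MSOR method. We study two-cyclic M-matrices with complex Jacobi eigenvalues, using real parameters throughout. Song's optimum, suitably rewritten, is shown to be a lower bound for all these matrices. It gives $1-r_3\le\sqrt{2(1-r_2)}$, where $r_3$ and $r_2$ are the optimum spectral radii of MAOR and MSOR, and the square root cannot be improved. We find $r_3$ in closed form when the Jacobi eigenvalues lie on the real and imaginary axes. For five-point Dirichlet problems in nondivergence form on a square, with positive coefficients of fixed period on the grid, we prove that the optimum MAOR rate has order $h$. For some such coefficients the optimum MSOR and AOR rates both have order $h^2$ along a sequence of grids, so all three parameters are needed.

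*Keywords:* Linear systems; MAOR method; MSOR method; M-matrix; Lower bound; Optimum parameter

*AMS classification:* 65F10

## 1. Introduction

We are concerned with the iterative solution of

$$Ax=b,\qquad A=\begin{pmatrix}D_1&-H\\-K&D_2\end{pmatrix},\tag{1.1}$$

where $D_1$ and $D_2$ are nonsingular diagonal matrices of orders $n_1$ and $n_2$.

The MSOR method of Young [14, Ch. 8] gives the two blocks their own relaxation factors $\omega_1,\omega_2$. The AOR method [6] has one relaxation factor and an acceleration parameter $\gamma$. The MAOR method of Hadjidimos, Psimarni and Yeyios [7] has all three parameters.

Optimum MSOR factors were studied in [8, 9, 13], and recently in [11]. Song [12] found the MAOR optimum when the Jacobi eigenvalues are real, with smallest modulus $\underline\mu$ and largest modulus $\bar\mu<1$. It is

$$\beta=\frac{\sqrt{1-\underline\mu^2}-\sqrt{1-\bar\mu^2}}{\sqrt{1-\underline\mu^2}+\sqrt{1-\bar\mu^2}},\tag{1.2}$$

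and MSOR already attains it. The convergence theorems of [12] also cover M-matrices, whose Jacobi eigenvalues may be complex. For these the optimum was left open.

For complex spectra, the SOR optimum on an ellipse is classical [14, Section 6.4]. Multistep methods adapted to other regions are analysed in [10], and semi-iterative methods for cross-shaped spectra in [5]. Cowal, Marshall and Pollock [4] obtain square-root acceleration on cusped regions from longer recurrences. A cusp plays the same role below, but for the MAOR iteration itself.

Let $r_3$ and $r_2$ be the optimum spectral radii of MAOR and MSOR. We prove the following results, which to our knowledge are new.

1. The number $\beta$ has a counterpart for every two-cyclic M-matrix, and no real MAOR parameters can beat it (Theorem 3.1). In particular, $1-r_3\le\sqrt{2(1-r_2)}$.
2. For M-matrices whose Jacobi eigenvalues lie on the two axes, $r_3$ and optimum parameters have closed forms (Theorem 4.1). They show that the square root is sharp.
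3. For sequences of M-matrices with $\bar\mu\to1$ and with some squared Jacobi eigenvalue staying away from $1$, a cusp condition is necessary and sufficient for $1-r_3$ to have order $\sqrt{1-\bar\mu^2}$ (Theorem 4.2).
4. This condition holds for the five-point schemes (5.1) with positive coefficients of fixed period on the grid. For some of them MAOR is faster by a factor of order $1/h$ than both MSOR and AOR (Theorem 5.1).

All parameters are real and do not change during the iteration. An *M-matrix* is a real nonsingular matrix with nonpositive off-diagonal entries and a nonnegative inverse. We write $\rho(\cdot)$ for the spectral radius, and $f\asymp g$ if $f/g$ lies between two positive constants.

## 2. MAOR method

The Jacobi matrix of (1.1) is $J=L+U$, where

$$L=\begin{pmatrix}0&0\\D_2^{-1}K&0\end{pmatrix},\qquad U=\begin{pmatrix}0&D_1^{-1}H\\0&0\end{pmatrix}.$$

With $\Omega=\operatorname{diag}(\omega_1I,\omega_2I)$ and $\omega_1\omega_2\ne0$, the MAOR iteration matrix is

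$$\mathscr L=\mathscr L_{\omega_1,\omega_2,\gamma}=(I-\gamma L)^{-1}[I-\Omega+(\omega_2-\gamma)L+\omega_1U].$$

The choice $\gamma=\omega_2$ gives MSOR, and $\omega_1=\omega_2$ gives AOR.

Let $Z$ be the spectrum of the smaller diagonal block of $J^2$ (either block if $n_1=n_2$). Its nonzero points are the squares of the nonzero eigenvalues of $J$. We always write

$$\bar\mu=\rho(J),\qquad \varepsilon=1-\bar\mu^2,\qquad \xi=1-z=X+\mathrm iY .$$

If $A$ is an M-matrix, then $J\ge0$ and $\bar\mu<1$, and $\bar\mu^2\in Z$ by the Perron–Frobenius theorem [3]. In that case $\varepsilon\le X\le|\xi|\le2$ for $z\in Z$.

The first lemma is the eigenvalue relation of [7], with the zero eigenvalues of $J$ accounted for.

**Lemma 2.1.** *The eigenvalues of $\mathscr L$ are the roots of*

$$P_z(\lambda)=(\lambda+\omega_1-1)(\lambda+\omega_2-1)-\omega_1(\omega_2-\gamma+\gamma\lambda)z,\qquad z\in Z,$$

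*together with $1-\omega_j$ if block $j$ is strictly larger than the other block.*

**Proof.** Since $\det(I-\gamma L)=1$,

$$\det(\lambda I-\mathscr L)=\det\begin{pmatrix}(\lambda+\omega_1-1)I&-\omega_1D_1^{-1}H\\-(\omega_2-\gamma+\gamma\lambda)D_2^{-1}K&(\lambda+\omega_2-1)I\end{pmatrix}.$$

Take the Schur complement of the larger diagonal block. ∎

Let $r_3$, $r_2$ and $r_{\rm AOR}$ be the infima of $\rho(\mathscr L)$ over all MAOR, MSOR and AOR parameters, respectively. If in MSOR the factor of the larger block is fixed at $1$, the optimum is

$$r_1=\inf_{\omega\in\mathbb R}\ \max_{z\in Z}|1-\omega(1-z)|.$$

Thus $r_3\le r_2\le r_1$. The Gauss–Seidel method gives $r_2\le\bar\mu^2$ and $r_{\rm AOR}\le\bar\mu^2$.

We need two elementary facts about quadratics. First, for $\rho>0$,

$$(\lambda-\rho x)(\lambda-\rho y)=\ell_+(\lambda+\rho)^2+\ell_0(\lambda^2-\rho^2)+\ell_-(\lambda-\rho)^2,\tag{2.1}$$

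where

$$\ell_\pm=\tfrac14(1\mp x)(1\mp y),\qquad \ell_0=\tfrac12(1-xy).$$

We call $\ell_+,\ell_0,\ell_-$ the *coordinates* of the quadratic. They have sum $1$ and are real affine functions of its coefficients. A real monic quadratic has both roots in $|\lambda|\le\rho$ if and only if its coordinates are nonnegative. Since $\ell_0^2-4\ell_+\ell_-=(x-y)^2/4$, such a quadratic has real roots if and only if

$$\sqrt{\ell_+}+\sqrt{\ell_-}\le1.\tag{2.2}$$

Second, if $s_1,s_2$ are the roots of $s^2+Bs+C$, then direct expansion gives

$$\operatorname{Re}s_1\,\operatorname{Re}s_2\,|s_1+\bar s_2|^2=\operatorname{Re}B\,\operatorname{Re}(B\bar C)-(\operatorname{Im}C)^2.\tag{2.3}$$

**Lemma 2.2.** *Let $A$ be an M-matrix and let $\rho(\mathscr L)=1-\delta<1$. Put $w=\omega_1\omega_2$ and $B_z=\omega_1+\omega_2-\gamma\omega_1z$. Then $w>0$, and for $z\in Z$,*

$$\delta^2\le w|\xi|\le4,\qquad |B_z|\le\min\{4,\ 2w|\xi|/\delta\},\tag{2.4}$$

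$$\operatorname{Re}B_z>0,\qquad wY^2<\operatorname{Re}B_z\,\operatorname{Re}(B_z\bar\xi).\tag{2.5}$$

**Proof.** We have $P_z(1+s)=s^2+B_zs+w\xi$. The roots satisfy $\operatorname{Re}s_j<0$ and $\delta\le|s_j|\le2$. Taking $z=\bar\mu^2$ shows that $w>0$. Now (2.4) follows from $w\xi=s_1s_2$ and $-B_z=s_1+s_2=w\xi(s_1^{-1}+s_2^{-1})$, and (2.5) follows from (2.3). ∎

## 3. Lower bounds

### 3.1. The MAOR method

**Theorem 3.1.** *Suppose that $Z$ contains a real number $z_0<1$ with $\operatorname{Re}z\le z_0$ for all $z\in Z$. This holds for every M-matrix. Then, for all real parameters,*

$$\rho(\mathscr L_{\omega_1,\omega_2,\gamma})\ \ge\ \frac{r_1}{1+\sqrt{1-r_1^2}}.\tag{3.1}$$

**Proof.** We may assume that $\rho(\mathscr L)<1$. Fix $\rho$ with $\rho(\mathscr L)<\rho<1$ and put $t=2\rho/(1+\rho^2)$. It suffices to prove $r_1\le t$, and then to let $\rho$ decrease to $\rho(\mathscr L)$.

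For $d\ge0$ let $\Delta(d)$ be the closed disc with centre $d$ and radius $td$. Then

$$k\Delta(d)=\Delta(kd)\quad(k\ge0),\qquad \Delta(d)+\Delta(d')=\Delta(d+d').$$

If $1-Z\subset\Delta(d)$ with $d>0$, then $\omega=1/d$ gives $r_1\le t$. So it is enough to put a positive multiple of $1-Z$ into one of these discs.

Let $\rho x,\rho y$ be the roots of $P_z$, so that $|x|,|y|<1$ for $z\in Z$. By (2.1),

$$\eta:=\omega_1\omega_2(1-z)=P_z(1)=(1+\rho)^2\ell_++(1-\rho^2)\ell_0+(1-\rho)^2\ell_-.$$

At $z_0$ all three coordinates are positive. Hence $\omega_1\omega_2>0$, and we may regard the coordinates as real affine functions of $\eta$.

The real $\eta$ at which all coordinates are nonnegative form an interval

$$[\eta_1,\eta_2]\subset[(1-\rho)^2,(1+\rho)^2]$$

with $\eta(z_0)$ in its interior. The disc with diameter $[\eta_1,\eta_2]$ lies in $\Delta(1+\rho^2)$. Some coordinate vanishes at each end of the interval, and none vanishes at both ends.

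*Case I: $\ell_0$ vanishes at one end.* Then $\ell_+$ or $\ell_-$ vanishes at the other. For $z\in Z$ both quotients

$$\frac{\ell_0}{\ell_\pm}=\frac{1\pm x}{1\mp x}+\frac{1\pm y}{1\mp y}$$

have positive real part. Hence $\operatorname{Re}[(\eta-\eta_1)/(\eta_2-\eta)]>0$, so $\eta$ lies in the disc with diameter $[\eta_1,\eta_2]$. This settles Case I.

*Case II: $\ell_0$ vanishes at neither end.* At the two ends the polynomial $(\zeta-x)(\zeta-y)$ then equals $(\zeta-1)(\zeta-a)$ and $(\zeta+1)(\zeta-b)$, with $a,b\in(-1,1)$. Their difference changes sign on $[-1,1]$, so they agree at some $p\in(-1,1)$.

Since $P_z$ is affine in $z$, the value $(p-x)(p-y)$ is therefore independent of $z$. Write it as $-c(1-p^2)$. Then $p-a=c(1+p)$ and $b-p=c(1-p)$, so $c=(b-a)/2\in(-1,1)$. Put

$$\varphi(\zeta)=\frac{1-p\zeta}{\zeta-p},\qquad E=x+y-p(1-c).$$

Comparing the coefficients of $\zeta$ and the values at $p$, we obtain

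$$(\zeta-x)(\zeta-y)=(\zeta-p)\,[\zeta-c\varphi(\zeta)-E].\tag{3.2}$$

At $\zeta=1/\rho$ this gives

$$\frac{\eta}{1-\rho p}=M-\rho E,\qquad M=1-c+c\,\frac{1-\rho^2}{1-\rho p}.$$

As $\varphi(\pm1)=\pm1$, the ends $\eta_1$ and $\eta_2$ correspond to $E=1-c$ and $E=-(1-c)$.

Let $z\in Z$. By (3.2) and the argument principle, the curve

$$\Gamma=\{\zeta-c\varphi(\zeta):|\zeta|=1\}$$

winds once around $E$. Thus $E$ lies in the convex hull of $\Gamma$. Also $|\varphi|=1$ on the unit circle, and $\operatorname{Re}\eta\ge\eta(z_0)>\eta_1$ by hypothesis. Therefore

$$|E|\le1+|c|,\qquad \operatorname{Re}E\le1-c.\tag{3.3}$$

*Case II(a): $c\le0$.* The first inequality in (3.3) says that $\eta$ lies in the disc with diameter $[\eta_1,\eta_2]$, as in Case I.

*Case II(b): $c>0$ and $p\le0$.* By convexity it suffices to put $M-\rho\Gamma$ into one disc $\Delta(d)$. Let $k=1-\rho p\ge1$. For $|\zeta|=1$ put $e=\zeta-\varphi(\zeta)$. Then

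$$M-\rho(\zeta-c\varphi(\zeta))=(1-c)(1-\rho\zeta)+c\Big(\frac{1-\rho^2}{k}-\rho e\Big).\tag{3.4}$$

We have $1-\rho\zeta\in\Delta(1)$, since $\rho\le t$. For the last bracket, set

$$f=\frac{4\rho}{(1-\rho^2)k},\qquad d=\frac{1-\rho^2}{k}+\rho f=\frac{(1+\rho^2)^2}{(1-\rho^2)k},$$

so that $(td/\rho)^2=f^2+4/k^2$.

From $\zeta\varphi(\zeta)=1-pe$ we get $\bar e=-e/(1-pe)$, that is, $2\operatorname{Re}e=p|e|^2$. Moreover $|e|\le2$ and

$$1+pf\le1-\frac{4(k-1)}k\le\frac1{k^2},$$

where the last inequality is $(3k-1)(k-1)\ge0$. Hence

$$|e+f|^2=f^2+(1+pf)|e|^2\le(td/\rho)^2.$$

So the last bracket of (3.4) lies in $\Delta(d)$, and $M-\rho\Gamma\subset\Delta(1-c+cd)$.

*Case II(c): $c>0$ and $p>0$.* Now $M\ge M_0:=1-c\rho^2$, and $M-M_0\in\Delta(M-M_0)$. It suffices to find $f\ge0$ such that $M_0-\rho E\in\Delta(M_0+\rho f)$ whenever (3.3) holds. By (3.3),

$$|E+f|^2\le(1+c)^2+2f(1-c)+f^2=(1-c+f)^2+4c.$$

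So we need

$$(1+\rho^2)\sqrt{(1-c+f)^2+4c}\ \le\ 2(M_0+\rho f).\tag{3.5}$$

Let $g=4\rho\sqrt c/(1-\rho^2)$. If $g<1-c$, take $f=0$. Then (3.5) reads $4c\rho^2\le(1-c)(1-\rho^2)$. This holds because the right side exceeds $4\rho\sqrt c$.

If $g\ge1-c$, take $f=g-(1-c)$. The left side of (3.5) is then $2\sqrt c\,(1+\rho^2)^2/(1-\rho^2)$. Since $1+\rho c-(1+\rho)\sqrt c=(1-\sqrt c)(1-\rho\sqrt c)\ge0$, we have

$$M_0+\rho f=(1-\rho)(1+\rho c)+\rho g\ge\sqrt c\,(1-\rho^2)+\rho g=\frac{\sqrt c\,(1+\rho^2)^2}{1-\rho^2}.$$

This proves (3.5) and the theorem. ∎

**Corollary 3.1.** *For every M-matrix of the form (1.1),*

$$1-r_3\le\sqrt{2(1-r_1)}\le\sqrt{2(1-r_2)}.$$

**Proof.** Inequality (3.1) gives $1-r_1\ge(1-r_3)^2/(1+r_3^2)$, and $r_2\le r_1$. ∎

**Remark 3.1.** The bound (3.1) is attained whenever $Z\subset[0,1)$. Indeed, put $\underline\mu^2=\min Z$ and $\kappa=(1-\underline\mu^2)/(1-\bar\mu^2)$. Then $r_1=(\kappa-1)/(\kappa+1)$, and the right side of (3.1) equals $\beta$. For $n_1=n_2$, [12, Theorem 4.1] states that MSOR attains $\beta$ with the factors

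$$1+\Bigg(\frac{\bar\mu\mp\underline\mu}{\sqrt{1-\underline\mu^2}+\sqrt{1-\bar\mu^2}}\Bigg)^2$$

in either order. The smaller factor lies in $[1,1+\beta]$, so for $n_1\ne n_2$ we give it to the larger block and use Lemma 2.1. Thus the zero eigenvalues of $J$ forced by $n_1\ne n_2$ must be ignored in (1.2). For symmetric MSOR this appears in [11].

**Remark 3.2.** Theorem 3.1 does not extend to the complex strictly diagonally dominant matrices considered in [12]. Let $0<\theta<\pi/2$ and $z=1-e^{\mathrm i\theta}\cos\theta$, so that $|z|=\sin\theta$. Take $D_1=D_2=I$ and $H=K=\operatorname{diag}(\sqrt z,\sqrt{\bar z})$. Then $r_1=\sin\theta$, and the right side of (3.1) is $\tan(\theta/2)$. The equations

$$\omega_1+\omega_2=2\omega_1\omega_2=1+\sec\theta,\qquad \gamma\omega_1=\sec\theta$$

have a real solution, for which $P_z$ has the double root $(1-e^{\mathrm i\theta})/2$. Hence $r_3\le\sin(\theta/2)<1/\sqrt2$, although $r_1\to1$ as $\theta\to\pi/2$.

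### 3.2. The MSOR and AOR methods

We next show how a single nonreal Jacobi eigenvalue restricts the two-parameter methods.

**Theorem 3.2.** *Let $A$ be an M-matrix.*

(a) *If $z\in Z$ is not real, then $1-r_2\le2\varepsilon/|\operatorname{Im}z|$.*

(b) *If $-\alpha^2\in Z$ with $\alpha>0$, then $1-r_2\le2\varepsilon/\alpha$ and*

$$r_2\ge\Bigg(\frac{\bar\mu+\alpha}{1+\sqrt{1-\bar\mu^2+\alpha^2}}\Bigg)^2.\tag{3.6}$$

**Proof.** Let $\gamma=\omega_2$ and $\rho(\mathscr L)<\rho<1$. Then $P_z(\lambda)=P_0(\lambda)-wz\lambda$ with $w>0$. The product $C$ of the roots is real and independent of $z$.

(a) Write the roots of $P_z$ as $ue^{\mathrm i\phi}$ and $ve^{-\mathrm i\phi}$ with $u,v\in(-1,1)$. The imaginary part of their sum gives

$$w|\operatorname{Im}z|\le|u-v|\le1-uv=1-C.$$

If $\lambda_1,\lambda_2$ are the roots of $P_{\bar\mu^2}$, then

$$\frac{1-C}{w\varepsilon}=\frac12\sum_{j=1}^2\frac{1+\lambda_j}{1-\lambda_j}\le\frac2{1-\rho}.$$

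Together these inequalities prove (a).

(b) The polynomial $P_0$ is a convex combination of $P_{\bar\mu^2}$ and $P_{-\alpha^2}$. Its coordinates are therefore nonnegative, and $|1-\omega_j|\le\rho$. So the numbers

$$u_j=\frac{\rho-1+\omega_j}{\omega_j},\qquad v_j=\frac{\rho+1-\omega_j}{\omega_j}$$

are nonnegative. They satisfy $(1+\rho)u_j+(1-\rho)v_j=2\rho$.

The inequalities $P_{\bar\mu^2}(\rho)\ge0$ and $P_{-\alpha^2}(-\rho)\ge0$ read $u_1u_2\ge\rho\bar\mu^2$ and $v_1v_2\ge\rho\alpha^2$. Averaging over $j$ and using the arithmetic–geometric mean inequality, we get

$$(1+\rho)\bar\mu+(1-\rho)\alpha\le2\sqrt\rho.$$

Solving for $\sqrt\rho$ gives (3.6). Since $2\sqrt\rho\le1+\rho$, we also get $(1-\rho)\alpha\le2(1-\bar\mu)\le2\varepsilon$. ∎

**Theorem 3.3.** *Consider a sequence of M-matrices with $\varepsilon\to0$ whose sets $Z$ have a common point $z$ satisfying*

$$Y^2>4X|\xi|^2.\tag{3.7}$$

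*Then $1-r_{\rm AOR}=O(\varepsilon)$.*

**Proof.** Otherwise, along a subsequence, there are parameters $\omega_1=\omega_2=\omega$ and $\gamma$ for which $\delta=1-\rho(\mathscr L)$ satisfies $\delta/\varepsilon\to\infty$. Here $w=\omega^2$ and $B_z=\omega(2-\gamma z)$.

By (2.4) at the common point, $\omega$ is bounded. By (2.4) at $\bar\mu^2$,

$$|2-\gamma\bar\mu^2|\le2|\omega|\varepsilon/\delta\to0.$$

Hence $\gamma\to2$. Divide (2.5) at the common point by $\omega^2$ and pass to the limit. This gives $Y^2\le4X|\xi|^2$, contrary to (3.7). ∎

## 4. Optimum choice of parameters

### 4.1. Real and purely imaginary eigenvalues

**Theorem 4.1.** *Let $Z$ be real, with $\max Z=\bar\mu^2$, $\min Z=-\alpha^2$ and $0<\alpha\le\bar\mu<1$. Put*

$$\nu=\sqrt{\bar\mu^2+\alpha^2},\qquad v=\frac{\nu-\alpha}{\nu+\alpha},\qquad \kappa=\frac{1+\alpha^2}{1-\bar\mu^2},$$

*and let $\tau_*>1$ be the positive root of $v\tau^2+(1-v)\tau=\kappa$. Then*

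$$r_3=\frac{\tau_*-1}{\tau_*+1}.$$

*This value is attained for*

$$\omega_1=\omega_2=1+r_3\Big(1-\frac{2\alpha}\nu\Big),\qquad \gamma=\frac{4r_3}{\omega_1\nu(\nu+\alpha)}.\tag{4.1}$$

**Proof.** Let $\rho(\mathscr L)<\rho<1$ and $\tau=(1+\rho)/(1-\rho)$. By (2.1),

$$P_z(1)=(1-\rho)^2\,[\tau+\tau(\tau-1)\ell_+-(\tau-1)\ell_-].\tag{4.2}$$

Let $a^2$ be the coordinate $\ell_-$ of $P_{\bar\mu^2}$ and $b^2$ the coordinate $\ell_+$ of $P_{-\alpha^2}$, with $a,b\in[0,1]$. Since $P_{-\alpha^2}(1)=\kappa P_{\bar\mu^2}(1)$, (4.2) gives $\kappa[\tau-(\tau-1)a^2]\le\tau+\tau(\tau-1)b^2$. Equivalently,

$$\tau(\kappa-1)\le(\tau-1)(\kappa a^2+\tau b^2).\tag{4.3}$$

The polynomial $P_0=(\alpha^2P_{\bar\mu^2}+\bar\mu^2P_{-\alpha^2})/\nu^2$ has the real roots $1-\omega_j$. So (2.2) yields $\alpha a+\bar\mu b\le\nu$.

On the polygon which this inequality cuts from $[0,1]^2$, the increasing convex function $\kappa a^2+\tau b^2$ is largest at one of the vertices $(1,\sqrt v)$ and $(\sqrt{v'},1)$, where

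$$v'=\frac{\nu-\bar\mu}{\nu+\bar\mu}\le v.$$

If $\tau\le\kappa$, the first vertex gives the larger value, and (4.3) implies $\kappa\le\tau+v\tau(\tau-1)$. If $\tau>\kappa$, this inequality is obvious. Hence $\tau\ge\tau_*$, which is the lower bound.

Conversely, let $\rho=(\tau_*-1)/(\tau_*+1)$, and use (4.1) with $\rho$ in place of $r_3$. Let $Q_z$ be the family of monic quadratics, affine in $z$, with

$$Q_{\bar\mu^2}=(\lambda-\rho)^2,\qquad Q_{-\alpha^2}=v(\lambda+\rho)^2+(1-v)(\lambda^2-\rho^2).$$

For $-\alpha^2\le z\le\bar\mu^2$ its coordinates are nonnegative, so its roots lie in $|\lambda|\le\rho$. We check that $Q_z=P_z$.

The polynomial $Q_0$ has $\ell_-=(\alpha/\nu)^2$ and $\ell_+=(1-\alpha/\nu)^2$. It therefore has the double root $\rho(2\alpha/\nu-1)=1-\omega_1$, and $Q_0=P_0$. By (4.2) and the definition of $\tau_*$, the value $Q_z(1)$ is proportional to $1-z$. Hence $Q_z(1)=P_z(1)$ for all $z$.

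The roots of $P_{\bar\mu^2}$ have sum $2-2\omega_1+\gamma\omega_1\bar\mu^2=2\rho$. So the coefficients of $\lambda$ in $P_z$ and $Q_z$ agree at $z=0$ and $z=\bar\mu^2$, and hence for all $z$. Thus $P_z=Q_z$, and Lemma 2.1 gives $\rho(\mathscr L)=\rho$. ∎

**Remark 4.1.** Under the hypotheses of Theorem 4.1, SOR with $\omega=2/(1+\sqrt{1-\bar\mu^2+\alpha^2})$ attains the right side of (3.6) [14, Section 6.4]. For M-matrices with such a spectrum, (3.6) is therefore an equality.

**Remark 4.2.** Let $A=I-\bar\mu\Pi$, where $\Pi$ is the cyclic shift of order $4$ and the odd indices are listed first. Then $\alpha=\bar\mu$ and $r_2=\bar\mu^2$. As $\bar\mu\to1$, Theorem 4.1 gives

$$1-r_3\sim(2-\sqrt2)\sqrt{1-r_2}.$$

So the exponent in Corollary 3.1 is sharp. The best constant in $1-r_3\le C\sqrt{1-r_2}$ lies in $[2-\sqrt2,\sqrt2]$. We have not determined it.

### 4.2. General complex eigenvalues

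**Theorem 4.2.** *Consider a sequence of M-matrices with $\varepsilon\to0$ and $\max_{z\in Z}|1-z|\ge d$ for a fixed $d>0$. Then $1-r_3\le2\sqrt{\varepsilon/d}$, and the following statements are equivalent:*

(a) $1-r_3\asymp\sqrt\varepsilon$.

(b) *There is a constant $\Lambda\ge1$ such that, for every matrix of the sequence,*

$$Y^2\le\Lambda X(\varepsilon+|\xi|^2),\qquad z\in Z.\tag{4.4}$$

**Proof.** By (2.4), $\delta^2\le w\varepsilon\le4\varepsilon/d$. This is the first assertion.

Assume (a), and choose parameters with $\delta\ge c\sqrt\varepsilon$ for a fixed $c>0$. We may discard finitely many matrices, since they satisfy (4.4) for large $\Lambda$. By (2.4),

$$c^2\le w\le4/d,\qquad B_{\bar\mu^2}=O(\sqrt\varepsilon).$$

We have $B_z=B_{\bar\mu^2}+\gamma\omega_1(\xi-\varepsilon)$. Using $|B_z|\le4$ at a point with $|\xi|\ge d$, we see that $\gamma\omega_1$ is bounded. Since $X\ge\varepsilon$, we also have $|\xi-\varepsilon|\le|\xi|$. So (2.5) gives, with a fixed $C$,

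$$Y^2\le C(\sqrt\varepsilon+X)(\sqrt\varepsilon X+|\xi|^2)\le2CX(\varepsilon+|\xi|^2)+C\sqrt\varepsilon\,Y^2.$$

For small $\varepsilon$ the last term can be absorbed on the left, and (b) follows.

Assume (b). Put $a=\sqrt\varepsilon$, $b=1/(4\Lambda)$ and $t=b/128$, and define the parameters by

$$\omega_1+\omega_2=t(1+a),\qquad \omega_1\omega_2=t^2b,\qquad \gamma\omega_1=t.$$

They are real because $4b\le1$. We have

$$P_z(1+t\sigma)=t^2\,[\sigma^2+(a+\xi)\sigma+b\xi].$$

Let $z\in Z\cup\{0\}$. The inequalities (4.4) and $\varepsilon\le X\le|\xi|\le2$ hold at $z=0$ too. Let $\sigma_1,\sigma_2$ be the roots of the bracket and put $x_j=-\operatorname{Re}\sigma_j$, so that $x_1+x_2=a+X$. By (2.3) and (4.4),

$$x_1x_2|\sigma_1+\bar\sigma_2|^2=b(a+X)(aX+|\xi|^2)-b^2Y^2\ge\tfrac12b(a+X)(aX+|\xi|^2).$$

In particular $x_1,x_2>0$. Furthermore,

$$(|\sigma_1|+|\sigma_2|)^2\le|a+\xi|^2+4b|\xi|\le8|\xi|.$$

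Consequently,

$$x_j\ge\frac{x_1x_2}{x_1+x_2}\ge\frac b{16}\Big(\frac{aX}{|\xi|}+|\xi|\Big).\tag{4.5}$$

It follows that $t|\sigma_j|^2\le b|\xi|/16\le x_j$, and so $|1+t\sigma_j|^2\le1-tx_j$.

If $|\xi|\ge a$, the bracket in (4.5) is at least $a$. If $|\xi|<a$, then (4.4) gives $Y^2\le2\Lambda X^2$, so $X/|\xi|\ge\sqrt b$. In both cases $x_j\ge ab^{3/2}/16$. By Lemma 2.1,

$$\rho(\mathscr L)^2\le1-2^{-11}b^{5/2}\sqrt\varepsilon.$$

This proves (a). No attempt has been made to optimize the constant. ∎

## 5. Five-point difference matrices

Let $h=1/N$ with $N\ge3$, and let $G=\{1,\dots,N-1\}^2$. For a function $u$ on $\mathbb Z^2$ put

$$T_ku(x)=2u(x)-u(x+e_k)-u(x-e_k),\qquad k=1,2.$$

We consider the Dirichlet problem in nondivergence form

$$a_1(x)T_1u(x)+a_2(x)T_2u(x)=h^2f(x)\quad(x\in G),\qquad u=0\ \text{ outside }G.\tag{5.1}$$

Here $a_1,a_2$ are positive functions on $\mathbb Z^2$, periodic in each variable and independent of $N$. In the red–black ordering, the matrix of (5.1) is an M-matrix of the form (1.1). Row scaling does not change $J$, so we assume $a_1+a_2=\frac12$. Then $A=I-J$.

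The positive vector $\sin(\pi hx_1)\sin(\pi hx_2)$ is an eigenvector of $J$ for any coefficients. Hence

$$\bar\mu=\cos\pi h,\qquad \varepsilon=\sin^2\pi h.$$

The next lemma confines the other eigenvalues to a cusp. Its proof uses discrete forms of two known devices: the invariant density and stream function of periodic homogenization [2], and Bernstein's estimate of second derivatives in the plane.

**Lemma 5.1.** *There is a constant $\Lambda$, depending only on $a_1$ and $a_2$, such that $Y^2\le\Lambda X|\xi|^2$ for all $N$ and all $z\in Z$.*

**Proof.** On a period torus, $I-a_1T_1-a_2T_2$ is an irreducible stochastic matrix. So there is a positive periodic function $m$ such that $c_k=ma_k$ satisfy

$$T_1c_1+T_2c_2=0.\tag{5.2}$$

Let $\hat c_k$ be the mean of $c_k$, and let $\psi$ be a real periodic solution of

$$(T_1+T_2)\psi=(c_1-\hat c_1)-(c_2-\hat c_2).$$

By (5.2), $T_1+T_2$ annihilates $T_2\psi-c_1$ and $T_1\psi+c_2$. These periodic functions are therefore constant, and

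$$c_1=\hat c_1+T_2\psi,\qquad c_2=\hat c_2-T_1\psi.\tag{5.3}$$

Let $Au=\sigma u$, where $u$ has Euclidean norm $1$ and is extended by zero outside $G$. Let $f_k$ equal $T_ku$ on $G$ and zero elsewhere, and put $\nabla_ku(x)=u(x+e_k)-u(x)$. Unmarked sums are over $\mathbb Z^2$, and $C$ denotes constants that depend only on $a_1,a_2$. We have

$$\sigma\sum m|u|^2=\sum\bar u\,(c_1f_1+c_2f_2).\tag{5.4}$$

First take real parts, using

$$2\operatorname{Re}(\bar uT_ku)(x)=T_k(|u|^2)(x)+|\nabla_ku(x)|^2+|\nabla_ku(x-e_k)|^2.$$

The terms containing $T_k(|u|^2)$ cancel by (5.2). Hence

$$\|\nabla_1u\|^2+\|\nabla_2u\|^2\le C\operatorname{Re}\sigma.\tag{5.5}$$

Next, the Dirichlet restrictions of $T_1$ and $T_2$ to $G$ are positive definite and commute. Therefore $\sum f_1\bar f_2\ge0$. Summing the identity

$$\frac{|\sigma u|^2}{a_1a_2}=\frac{a_1}{a_2}|f_1|^2+\frac{a_2}{a_1}|f_2|^2+2\operatorname{Re}(f_1\bar f_2)$$

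gives

$$\|f_1\|+\|f_2\|\le C|\sigma|.\tag{5.6}$$

Finally, by (5.3) and summation by parts, the right side of (5.4) equals

$$\hat c_1\|\nabla_1u\|^2+\hat c_2\|\nabla_2u\|^2+\sum\psi\,[T_2(\bar uf_1)-T_1(\bar uf_2)].$$

Expand the last sum by the product rule

$$T_k(\bar ug)(x)=\bar u(x)T_kg(x)-\sum_\pm[\bar u(x\pm e_k)-\bar u(x)]\,g(x\pm e_k).$$

The term $\bar u\,(T_2f_1-T_1f_2)$ vanishes on $G$ by commutativity, and outside $G$ because $u=0$ there. The remaining terms, with (5.5) and (5.6), give

$$|\operatorname{Im}\sigma|\le C\big(\|\nabla_2u\|\,\|f_1\|+\|\nabla_1u\|\,\|f_2\|\big)\le C|\sigma|\sqrt{\operatorname{Re}\sigma}.$$

Now let $z\in Z$. The spectrum of $J$ is symmetric about $0$, so $z=\mu^2$ for an eigenvalue $\mu$ with $\operatorname{Re}\mu\ge0$. For $\sigma=1-\mu$ we have $|Y|\le2|\operatorname{Im}\sigma|$, $X\ge\operatorname{Re}\sigma$ and $|\xi|\ge|\sigma|$. The lemma follows. ∎

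**Theorem 5.1.** *For problem (5.1) in the red–black ordering, the following statements hold, with constants depending on the coefficients.*

(a) *For all positive periodic coefficients, $1-r_3\asymp h$.*

(b) *Let the coefficients be even and $2q$-periodic in each variable, and let $J$ have a nonreal eigenvalue for $N=q$. Then $1-r_2\asymp h^2$ as $N$ runs through the multiples of $q$.*

(c) *There are coefficients as in* (b) *for which also $1-r_{\rm AOR}\asymp h^2$ along the multiples of $q$.*

**Proof.** (a) The entries of $J$ are at most $\frac12$ and its row sums are at most $1$. Hence $\operatorname{tr}J^2\le n/2$, where $n=(N-1)^2$. The smaller diagonal block of $J^2$ has half of this trace and has order at least $n/3$. So some $z\in Z$ has $\operatorname{Re}z\le\frac34$. Now apply Theorem 4.2 with $d=\frac14$, and use Lemma 5.1.

(b) Extend an eigenvector for $N=q$ to a function $u$ that is odd and $2q$-periodic in each variable. On the lines $x_k\in q\mathbb Z$ we have $u=T_1u=T_2u=0$. Elsewhere the eigenvalue equation holds by symmetry. So the eigenvalue persists for every multiple $N$ of $q$.

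Its square is either nonreal or negative, and Theorem 3.2 gives $1-r_2=O(h^2)$. The Gauss–Seidel method gives $1-r_2\ge\sin^2\pi h$.

(c) We first allow coefficients to vanish. Let $N=q=3k$, and let $R(x_1,x_2)=(3k-x_2,x_1)$ be the quarter turn of the square. The four segments

$$S_j=\{R^j(l,k):1\le l<2k\},\qquad j=0,1,2,3,$$

are disjoint. Each starts at the boundary and runs into the middle of the next one, because $R^j(2k,k)=R^{j+1}(k,k)$.

Put $(a_1,a_2)=(\frac12,0)$ on the horizontal segments $S_0,S_2$, and $(a_1,a_2)=(0,\frac12)$ on the vertical segments $S_1,S_3$. Put $a_1=a_2=\frac14$ at the other points of $\{0,\dots,q\}^2$.

The rows of $J$ indexed by $S=\bigcup S_j$ have nonzero entries only in columns indexed by $S$. So the eigenvalues of this principal submatrix are eigenvalues of $J$. The vector

$$u(R^j(l,k))=\mathrm i^{\,j}\sin l\vartheta$$

is an eigenvector of the submatrix, with eigenvalue $\cos\vartheta$, if $\sin\vartheta\ne0$ and $\sin2k\vartheta=\mathrm i\sin k\vartheta$. Both conditions hold for

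$$\vartheta=\vartheta_0/k,\qquad \vartheta_0=\frac\pi2-\mathrm i\operatorname{arsinh}\frac12,$$

since $2\cos\vartheta_0=\mathrm i$.

The corresponding $\xi=\sin^2\vartheta$ satisfies $k^2\xi\to\vartheta_0^2\notin\mathbb R$ as $k\to\infty$. Thus $Y^2\asymp k^{-4}$ for large $k$, whereas $X|\xi|^2=O(k^{-6})$. Fix $k$ so large that (3.7) holds.

Now replace the values $0$ and $\frac12$ of the coefficients by $\epsilon_0$ and $\frac12-\epsilon_0$. Eigenvalues depend continuously on the matrix, so for small fixed $\epsilon_0>0$ some $z\in Z$ still satisfies (3.7). This $z$ is not real. Extend the coefficients evenly and $2q$-periodically.

By the proof of (b), $z$ belongs to $Z$ for all multiples of $q$. Theorem 3.3 gives $1-r_{\rm AOR}=O(h^2)$, and the Gauss–Seidel method again gives the reverse bound. ∎

**Example 5.1.** Let $0<\theta<1$. Take $(a_1,a_2)=\frac14(1+\theta,1-\theta)$ at the red points, and interchange the two values at the black points. Apply $J^2$ to the red and black parts of $\sin(k\pi hx_1)\sin(l\pi hx_2)$. This shows that its eigenvalues have the form

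$$\tfrac14\big[(\cos k\pi h+\cos l\pi h)^2-\theta^2(\cos k\pi h-\cos l\pi h)^2\big],\qquad 1\le k,l<N.$$

The extreme values occur for $(k,l)=(1,1)$ and $(1,N-1)$. Hence Theorem 4.1 and Remark 4.1 apply with $\alpha=\theta\cos\pi h$. As $h\to0$,

$$1-r_3\sim2\pi h\Big(1-\frac{\theta}{\sqrt{1+\theta^2}}\Big),\qquad 1-r_2\sim\frac{\pi^2h^2}{\theta}.$$

For the Poisson equation, $\theta=0$, we have $r_3=r_2$ by [12]. An arbitrarily small fixed checkerboard perturbation thus turns this equality into a gap of order $1/h$ between the two rates.

## References

[1] R.S. Varga, *Matrix Iterative Analysis* (Prentice-Hall, Englewood Cliffs, NJ, 1962).

[2] M. Avellaneda and F.-H. Lin, Compactness methods in the theory of homogenization II: Equations in non-divergence form, *Comm. Pure Appl. Math.* **42** (1989) 139–172.

[3] A. Berman and R.J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences* (Academic Press, New York, 1979).

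[4] P. Cowal, N.F. Marshall and S. Pollock, Random walks, Faber polynomials and accelerated power methods, arXiv:2510.24608.

[5] M. Eiermann, X. Li and R.S. Varga, On hybrid semi-iterative methods, *SIAM J. Numer. Anal.* **26** (1989) 152–168.

[6] A. Hadjidimos, Accelerated overrelaxation method, *Math. Comp.* **32** (1978) 149–157.

[7] A. Hadjidimos, A. Psimarni and A.K. Yeyios, On the convergence of the modified accelerated overrelaxation (MAOR) method, *Appl. Numer. Math.* **10** (1992) 115–127.

[8] A. Hadjidimos and Y.G. Saridakis, Modified successive overrelaxation (MSOR) and equivalent 2-step iterative methods for collocation matrices, *J. Comput. Appl. Math.* **42** (1992) 375–393.

[9] A. Hadjidimos and A.K. Yeyios, Some recent results on the modified SOR theory, *Linear Algebra Appl.* **154/156** (1991) 5–21.

[10] W. Niethammer and R.S. Varga, The analysis of $k$-step iterative methods for linear systems from summability theory, *Numer. Math.* **41** (1983) 177–206.

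[11] L. Peng and W. Yin, Block acceleration without momentum: On optimal stepsizes of block gradient descent for least-squares, in: *Proc. 41st Internat. Conf. on Machine Learning*, PMLR **235** (2024); arXiv:2405.16020.

[12] Y. Song, On the convergence of the MAOR method, *J. Comput. Appl. Math.* **79** (1997) 299–317.

[13] A.K. Yeyios and A. Psimarni, Convergence analysis of the modified SOR (MSOR) method, *Internat. J. Comput. Math.* **35** (1990) 231–244.

[14] D.M. Young, *Iterative Solution of Large Linear Systems* (Academic Press, New York, 1971).
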